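# On the Price of a Priority Level in Steiner Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the Priority Steiner Tree problem with $k$ levels of service: terminals must be joined to a root of an undirected graph at minimum cost, and each terminal may use only edges whose service is at least as good as its own. For fixed $k$, the best known ratio is $k$ times the ratio for Steiner tree, and the best known hardness grows like $\log k$. We ask how much one additional level costs.

Let $\alpha_k$ be the infimum of the ratios achievable in polynomial time with $k$ levels. We show that, unless $\mathsf{P}=\mathsf{NP}$,
$$\alpha_k=\alpha_1+k-1\qquad\text{for every fixed }k .$$
Thus each level after the first adds exactly one to the threshold, whatever the threshold $\alpha_1$ of Steiner tree turns out to be. The same identity holds for Priority Steiner Forest. Both the algorithm and the hardness improve on the known bounds for fixed $k$. Under the same assumption, the threshold is exactly $2$ for hierarchical network design with general costs, and it is $k\alpha_1$ when the $k$ service classes are not nested.

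## 1 Introduction

Chuzhoy, Gupta, Naor and Sinha [9] showed that priorities make the Steiner tree problem hard to approximate within any constant. Their reduction forces a solution to pay a small extra amount at every level, and accumulates these amounts over exponentially many levels. In practice a network offers only a few grades of service. This raises a question that their asymptotic bound does not address: *by how much does a single extra level raise the best achievable approximation ratio?* We answer it for the following problems.

**Priority Steiner Forest and Tree:** The input is an undirected multigraph with nonnegative edge costs $c_e$ and a set of vertex pairs. Each edge and each pair has a *level* in $[k]=\{1,\dots,k\}$, where level 1 is the highest priority. Let $E_{\le j}$ be the set of edges of level at most $j$. We seek a cheapest edge set $F$ such that every pair of level $j$ is connected in $F\cap E_{\le j}$. In Priority Steiner Tree [7], each pair consists of a *terminal* and a common root $r$. Edges that can be installed at several grades, for different prices, are modeled by parallel edges.

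**Two-Level and Hierarchical Network Design:** The Two-Level Network Design problem [5] is Priority Steiner Tree with $k=2$ in which every non-root vertex is a terminal. The Hierarchical Network Design problem [11] also has only one terminal of level 1, so it asks for a primary path together with a secondary network that spans the graph. We allow arbitrary, non-proportional primary and secondary costs.

**Unrelated Service Classes:** Here each pair belongs to one of $k$ classes, and each edge serves an arbitrary subset of the classes. Every pair must be connected by purchased edges that serve its class. This is the temporal Steiner network problem of [18] with $k$ time steps.

### 1.1 Our Results and Related Work

The *threshold* of a problem is the infimum of the ratios achieved by deterministic polynomial-time algorithms. Let $\alpha_k$ be the threshold with $k$ levels, so that $\alpha_1$ is the threshold of the ordinary Steiner problem. Each of the next four theorems holds with trees throughout, and also with forests throughout.

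**Theorem 1.1** *Unless $\mathsf{P}=\mathsf{NP}$, we have $\alpha_k=\alpha_1+k-1$ for every fixed $k\ge1$.*

This follows immediately from two reductions, one in each direction.

**Theorem 1.2** *A polynomial-time $\rho$-approximation for the ordinary Steiner problem gives a polynomial-time $(k-1+\rho)$-approximation for the problem with $k$ levels. Here $k$ may be part of the input.*

**Theorem 1.3** *Fix $k\ge2$, and suppose that the problem with $k$ levels has a polynomial-time $\beta$-approximation. If $\beta<k$, then $\mathsf{P}=\mathsf{NP}$. If $\beta\ge k$, then the ordinary Steiner problem has a polynomial-time $\rho$-approximation for every $\rho>\beta-k+1$.*

Steiner tree can be approximated within $\ln4+\epsilon$ [6], and Steiner forest within $1.994$ [16]. Both are NP-hard to approximate better than $96/95$ [8]. Hence, unless $\mathsf{P}=\mathsf{NP}$,
$$k+\tfrac1{95}\le\alpha_k\le k+0.387\ \ \text{(trees)},\qquad k+\tfrac1{95}\le\alpha_k\le k+0.994\ \ \text{(forests)}.$$
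Any improvement for the ordinary problems, such as the one announced in [21], carries over additively.

**Corollary 1.1** *Assume $\mathsf{P}\ne\mathsf{NP}$, and fix $k\ge2$.*

1. *The threshold of Priority Steiner Tree remains $\alpha_1+k-1$ if every non-root vertex is a terminal. It also remains so if all edges have unit cost.*
2. *If level 1 has a single terminal, the threshold is exactly $k$, even when every non-root vertex is a terminal.*

*In particular, Two-Level Network Design has threshold $1+\alpha_1$, and Hierarchical Network Design has threshold $2$.*

The difficulty of the Steiner problem is paid only once because the levels are nested. Without nesting it is paid $k$ times.

**Theorem 1.4** *Unless $\mathsf{P}=\mathsf{NP}$, the threshold with $k$ unrelated service classes is $k\alpha_1$, for every fixed $k$.*

Finally, we show that the natural linear program for $k$ levels has integrality gap exactly $2k$ (Theorem 5.1).

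**Priority Steiner Problems:** Charikar, Naor and Schieber [7] obtained the ratio $k\rho$ for trees by solving each level separately, and the same argument applies to forests. To our knowledge this was the best bound for fixed $k$; see [12]. They also gave a ratio logarithmic in the number of terminals. Gholami and Hajiaghayi [13] recently obtained a logarithmic ratio for forests, together with a matching integrality gap.

For two levels with every vertex a terminal, Balakrishnan, Magnanti and Mirchandani [5] gave the ratio $1+\rho$. Theorem 1.2 extends their bound to any number of levels, to instances with non-terminals, and to forests. Corollary 1.1 shows that their bound is optimal.

The reduction of [9] uses $2^{\Theta(h)}$ levels to create a gap of $\Theta(h)$, which for constant $k$ amounts to hardness $\Omega(\log k)$. For unrelated classes, Khodaverdian, Weitz, Wu and Yosef [18] proved hardness $k-\epsilon$ with one pair per class. Their instances are not nested.

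**Techniques:** From [9] we take the idea of subdividing paths recursively and attaching the terminals of each level by free edges. Like [9], we start from the set system of Lund and Yannakakis [19]. We amplify it by substituting a graph into itself, in the spirit of the group Steiner lower bound of Halperin and Krauthgamer [17] and the self-reduction for maximum labeled path of Couëtoux, Nakache and Vaxès [10]. The amplification keeps an exact cover in the yes-case, and this is what makes the price of a level exactly one. We then place the resulting gadget inside an arbitrary Steiner instance, so that the two sources of hardness add.

The algorithm contracts pairs and uses a parity argument for cuts that separate no contracted pair. Related observations appear in recent work on Steiner forest [2, 16].

**Paper Outline:** Section 2 builds the gadget. Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.2 and Corollary 1.1. Section 5 treats unrelated classes and the integrality gap.

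We use one convention throughout. Scan the edges of a solution $F$ in nondecreasing order of level, and discard each edge that closes a cycle. This preserves the components of every $F\cap E_{\le j}$, so we may assume that $F$ is a forest. We then write $F_j$ for the union of the paths of $F$ that join pairs of level at most $j$, and put $c_j=c(F_j)$. Note that $F_1\subseteq\dots\subseteq F_k\subseteq F$ and $F_j\subseteq E_{\le j}$.

## 2 Track Construction

A *track* is a connected multigraph with two distinct *poles* and an edge coloring that uses $N$ colors, such that every simple path between the poles has exactly $N$ edges. Such a path is a *crossing*. A crossing is *rainbow* if all $N$ colors appear on it. The *coverage* of a track is the largest fraction of the colors that appear on a single crossing.

Let $X$ be an edge-colored multigraph and $\Gamma$ a track. The product $X\circ\Gamma$ replaces each edge of $X$ by a fresh copy of $\Gamma$, whose poles are the ends of that edge. In the copy that replaces an edge of color $a$, an edge of color $b$ receives the color $(a,b)$. We fix an orientation of every edge, solely to decide which pole goes to which end. The product is then associative.

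If $X$ is itself a track, a crossing of $X\circ\Gamma$ consists of a crossing of $X$, called its *projection*, and one crossing of $\Gamma$ for each edge of the projection. So a product of tracks is a track, and rainbow crossings of the factors give a rainbow crossing of the product. We write $\Gamma^h$ for the $h$-fold product, where $\Gamma^0$ is a single edge.

**Theorem 2.1** *For every fixed $\gamma>0$, a 3CNF formula $\varphi$ can be mapped in polynomial time to a track $\Gamma$ with the following properties. If $\varphi$ is satisfiable, then $\Gamma$ has a rainbow crossing. Otherwise $\Gamma$ has coverage at most $\gamma$.*

The proof starts from Label Cover. An instance is a bipartite graph $(U,V,D)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e\in D$. A labeling $\sigma:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

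**Theorem 2.2 ([3, 4, 20])** *For every fixed $\theta>0$ there is a polynomial-time reduction from 3SAT to Label Cover over an alphabet of constant size with the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\theta$ fraction of the edges.*

### 2.1 The Base Track

Put $M=\lceil2/\gamma\rceil$, and apply Theorem 2.2 with $\theta=1/(2M^2)$. The colors are the pairs $(e,A)$ with $e\in D$ and $A\subseteq\Sigma$, so there are $N_0=|D|\,2^{|\Sigma|}$ of them. For $u\in U$, $v\in V$ and $\ell\in\Sigma$, define
$$S(u,\ell)=\{(e,A):u\in e,\ \pi_e(\ell)\in A\},\qquad S(v,\ell)=\{(e,A):v\in e,\ \ell\notin A\}.$$
For each $q\in U\cup V$ and each label $\ell$, take a path with one edge of each color in $S(q,\ell)$. Join the $|\Sigma|$ paths of $q$ in parallel, and join the resulting bundles in series. Call this graph $\Gamma_0$. Its simple pole-to-pole paths correspond to the labelings.

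**Path lengths:** We have $|S(q,\ell)|=\deg(q)\,2^{|\Sigma|-1}$ for every $\ell$. Hence each such path has $2|D|\cdot2^{|\Sigma|-1}=N_0$ edges. Every color occurs: $(e,\Sigma)$ occurs at the end of $e$ in $U$, and every other $(e,A)$ occurs at the end in $V$. So $\Gamma_0$ is a track.

**Yes-Instances:** Suppose that $\sigma$ satisfies every edge, and let $e=(u,v)$. The color $(e,A)$ lies in $S(u,\sigma(u))$ if $\sigma(v)\in A$, and in $S(v,\sigma(v))$ otherwise. So the crossing of $\sigma$ is rainbow.

**No-Instances:** Even several crossings together leave many colors unseen.

**Lemma 2.1** *If $\varphi$ is unsatisfiable, then any $M$ or fewer crossings of $\Gamma_0$ together miss at least a fraction $\delta=4^{-M}/2$ of the colors.*

*Proof.* Let $\sigma_1,\dots,\sigma_M$ be the labelings, repeating one if necessary. Call $e=(u,v)$ *consistent* if $\pi_e(\sigma_i(u))=\sigma_{i'}(v)$ for some $i,i'$. Using $\sigma_i$ on $U$ and $\sigma_{i'}$ on $V$ defines a labeling, so at most a fraction $M^2\theta=1/2$ of the edges are consistent.

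If $e$ is not consistent, the sets $\{\pi_e(\sigma_i(u))\}_i$ and $\{\sigma_i(v)\}_i$ are disjoint, and each has size at most $M$. A uniformly random $A$ avoids the first and contains the second with probability at least $4^{-M}$. For such an $A$, the color $(e,A)$ is missed. $\square$

### 2.2 Amplification

*Proof of Theorem 2.1.* Choose a constant $H$ with $(1-\delta)^H\le\gamma/2$, and let $\Gamma=\Gamma_0^H$. This track has polynomial size, and it has a rainbow crossing if $\varphi$ is satisfiable.

Suppose that $\varphi$ is unsatisfiable. Fix a crossing $P$ of $\Gamma$, and let $P_h$ be its projection to $\Gamma_0^h$. Choose a color $(a_1,\dots,a_H)$ uniformly at random, and let $Z_h$ be the number of edges of $P_h$ with color $(a_1,\dots,a_h)$. Then $Z_0=1$, and the fraction of colors on $P$ equals $\Pr[Z_H>0]$.

Condition on $a_1,\dots,a_h$. The $Z_h$ edges counted at step $h$ expand into $Z_h$ crossings of $\Gamma_0$, and $Z_{h+1}$ counts the occurrences of $a_{h+1}$ on them. These crossings have $N_0Z_h$ edges in total, so the conditional expectation of $Z_{h+1}$ is $Z_h$. Thus $(Z_h)$ is a nonnegative martingale that stays at $0$ once it gets there. By Doob's maximal inequality, it exceeds $M$ with probability at most $1/M$.

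Whenever $1\le Z_h\le M$, Lemma 2.1 shows that $Z_{h+1}=0$ with conditional probability at least $\delta$. Therefore
$$\Pr[Z_H>0]\le\Pr[\max_hZ_h>M]+\Pr[1\le Z_h\le M\text{ for all }h]\le\frac1M+(1-\delta)^H\le\gamma.\qquad\square$$

## 3 Hardness of Priority Steiner Tree and Forest

### 3.1 The Reduction

The reduction takes four inputs:

- a feasible instance $G$ of Steiner tree or Steiner forest, with unit costs and at least one pair of distinct vertices;
- a positive integer $B$, which should be read as a guess for $\mathrm{opt}(G)$;
- a track $\Gamma$ with $N$ colors;
- an integer $L\ge2$.

Let $r$ be the root of $G$. In the forest case, let $r$ be any vertex of $G$.

Obtain $X_1$ from $G$ by replacing every edge with $B$ parallel edges, colored $1,\dots,B$. Let $\Lambda$ be the track consisting of one path with $L$ edges of distinct colors. For $j=2,\dots,k$, define
$$Y_j=X_{j-1}\circ\Gamma,\qquad X_j=Y_j\circ\Lambda .$$
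Thus $V(X_1)\subseteq V(Y_2)\subseteq V(X_2)\subseteq\dots\subseteq V(X_k)$. An edge of $Y_j$ with color $a$ becomes a path in $X_j$, which we call an *$a$-lane*. Its inner vertices are numbered $1,\dots,L-1$.

Let $C_j$ be the color set of $X_j$, and put $w_j=(NL)^{-(j-1)}$. Then
$$|C_j|\,w_j=B\qquad\text{for every }j. \tag{1}$$

The instance $I$ is defined as follows.

- The edges of $X_k$ have level 1 and cost $w_k$. We call them *paid*. The pairs of level 1 are the pairs of $G$.
- For each $j\ge2$, each color $a$ of $Y_j$ and each $i\in[L-1]$, there is a new vertex $t(a,i)$. The pair $\{t(a,i),r\}$ has level $j$.
- The vertex $t(a,i)$ is joined to the $i$th inner vertex of every $a$-lane. The vertex $r$ is joined to every other vertex of $Y_j$. All these edges have level $j$ and cost $0$, and we call them *free*.

If $G$ is a Steiner tree instance, then $I$ is a Priority Steiner Tree instance.

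Each edge $f$ of $X_j$ expands in $X_k$ into a copy of $(\Gamma\circ\Lambda)^{k-j}$, called the *block* of $f$. Every crossing of this block costs exactly $w_j$.

Intuitively, the terminals of level $j$ require nearly a full lane of every color, which by (1) costs about $B$. With rainbow crossings, the edges bought for level 1 already contain all these lanes. With small coverage, the lanes bought for earlier levels repeat a few colors many times, and level $j$ must pay nearly $B$ again.

### 3.2 Yes-instance

**Theorem 3.1** *If $\Gamma$ has a rainbow crossing and $\mathrm{opt}(G)\le B$, then $I$ has a solution of cost $B$. This solution connects every vertex to $r$.*

*Proof.* Assign distinct colors in $[B]$ to the edges of an optimal solution of $G$, and select the corresponding edges of $X_1$. Add an arbitrary edge of $X_1$ for each unused color. The resulting set $R_1$ has exactly one edge of each color.

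For $j\ge2$, obtain $R_j\subseteq E(X_j)$ by replacing each edge of $R_{j-1}$ with a rainbow crossing of its copy of $\Gamma\circ\Lambda$. Then $R_j$ has exactly one edge of each color in $C_j$. Buy $R_k$ and all free edges. By (1), the cost is $B$.

The pairs of level 1 are connected by $R_k$. For each color $a$ of $Y_j$, the set $R_j$ contains an entire $a$-lane, and $R_k$ crosses the block of each edge of this lane. So $t(a,i)$ can enter the lane, follow it to an end, and reach $r$, using only edges of level at most $j$.

Finally, every vertex of $X_k$ other than $r$ is joined by a free edge to $r$ or to a terminal of level $k$. $\square$

### 3.3 No-instance

**Theorem 3.2** *Let $0<\eta<1$. Suppose that $\Gamma$ has coverage at most $\eta$ and that $L\ge1/\eta$. From any solution $F$ of $I$ we can compute, in polynomial time, a solution of $G$ with $m$ edges such that*
$$c(F)\ge(1-\eta)^{k-1}\bigl(m+(k-1)B\bigr).$$

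*Proof.* Assume that $F$ is a forest, and recall the sets $F_j$ and their costs $c_j$.

Consider the block of an edge $f$ of $X_j$. Its non-pole vertices belong to no pair of level at most $j$, and they meet no free edge of level at most $j$. Hence each path defining $F_j$ either uses no edge of the block or crosses it. Since $F$ is a forest, all paths that cross the block use the same crossing. Let $R_j$ be the set of edges of $X_j$ whose blocks are crossed by $F_j$. Then
$$c_j=w_j|R_j|. \tag{2}$$
The edges of $G$ underlying $R_1$ form a solution of $G$, with $m\le c_1$ edges. This is the solution that we output.

Now fix $j\ge2$. We first claim that *for every color $a$ of $Y_j$, the set $R_j$ contains at least $L-1$ edges of $a$-lanes.*

Let $W_i$ consist of $t(a,i)$ and the $i$th inner vertices of all $a$-lanes. The graph formed by $R_j$ and the free edges of level at most $j$ connects every $t(a,i)$ to $r$. In this graph, contract each $W_i$ to one vertex, and contract all remaining vertices, including $r$, to one more. The result is a connected graph on $L$ vertices, so it has at least $L-1$ edges that are not loops. No free edge of level at most $j$ leaves any $W_i$, so all of these edges belong to $a$-lanes. This proves the claim.

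For each $f\in R_{j-1}$, the crossing of its block by $F_{j-1}$ projects to a crossing of a copy of $\Gamma$ in $Y_j$. This projection has at most $\eta N$ colors. Call a color of $Y_j$ *new* if it appears on none of these projections. By (1) and (2), the number of new colors is at least
$$N|C_{j-1}|-\eta N|R_{j-1}|=\frac{N(B-\eta c_{j-1})}{w_{j-1}} .$$

If $a$ is new, then $F_{j-1}$ uses no edge in the blocks of the $a$-lanes. By the claim, $F_j\setminus F_{j-1}$ spends at least $(L-1)w_j$ in these blocks. Different colors have edge-disjoint blocks, and $w_{j-1}=NLw_j$. Therefore
$$c_j-c_{j-1}\ge\Bigl(1-\frac1L\Bigr)(B-\eta c_{j-1}).$$
Since $1/L\le\eta$, this gives $c_j\ge(1-\eta)(c_{j-1}+B)$. By induction, $c_k\ge(1-\eta)^{k-1}(c_1+(k-1)B)$. $\square$

### 3.4 Setting the Parameters

We do not want to assume that the threshold $\alpha_1$ is witnessed by an NP-hardness reduction. The following lemma avoids that assumption.

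**Lemma 3.1** *Let $\Pi$ be a minimization problem with a polynomial-time $\beta$-approximation, and let $\rho\ge1$. Suppose that for every unit-cost Steiner instance $G$, every $B\in[|E(G)|]$ and every 3CNF formula $\varphi$, we can build in polynomial time an instance $I$ of $\Pi$ such that:*

*(a) if $\varphi$ is satisfiable and $\mathrm{opt}(G)\le B$, then $\mathrm{opt}(I)\le B$;*

*(b) if $\varphi$ is unsatisfiable, then a polynomial-time decoder turns any solution of $I$ of cost at most $\beta B$ into a solution of $G$ with at most $\rho B$ edges.*

*Then the Steiner problem with arbitrary costs has a polynomial-time $(\rho+\epsilon)$-approximation for every fixed $\epsilon>0$.*

*Proof.* First suppose that the costs are unit. Let $\mathcal O$ be a polynomial-time algorithm that finds an optimal solution of $G$ using a 3SAT oracle. We run $\mathcal O$ and the decoder with clocks, so that they always halt in polynomial time.

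For each $B\in[|E(G)|]$, simulate $\mathcal O$. On a query $\varphi$, run the $\beta$-approximation on the instance built from $(G,B,\varphi)$. Answer "satisfiable" exactly when the returned solution costs at most $\beta B$, and apply the decoder to that solution. Output the smallest feasible solution of $G$ produced by the decoder or by $\mathcal O$ in any of the simulations.

Consider the simulation with $B=\mathrm{opt}(G)$. By (a), every satisfiable query is answered correctly. If some unsatisfiable query is answered incorrectly, then by (b) the decoder produces a solution with at most $\rho\cdot\mathrm{opt}(G)$ edges. Otherwise all answers are correct, and $\mathcal O$ produces an optimal solution. In both cases the ratio is at most $\rho$.

For arbitrary costs on $n$ vertices, first compute a solution of cost $K\le2\,\mathrm{opt}$ [1, 14], and stop if $K=0$. Delete the edges that cost more than $K$. Put $u=\epsilon K/(2\rho n)$, and replace each remaining edge $e$ by a path of $\lfloor c_e/u\rfloor+1$ unit edges. The new instance has polynomial size. Its optimum, multiplied by $u$, is at most $\mathrm{opt}+nu\le(1+\epsilon/\rho)\,\mathrm{opt}$. Conversely, a solution with $m$ unit edges gives an original solution of cost at most $um$. $\square$

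*Proof of Theorem 1.3.* Given a constant $\eta$ and a formula $\varphi$, let $\Gamma$ be the track of Theorem 2.1 with $\gamma=\eta$, and let $L=\lceil1/\eta\rceil$. The instance $I$ has $B\,|E(G)|\,(L|E(\Gamma)|)^{k-1}$ paid edges. So for $B\le|E(G)|$ and fixed $k$ and $\eta$, it can be built in polynomial time.

Suppose that $\beta<k$. Let $G$ be a single edge whose ends form the only pair, and let $B=1$. Choose $\eta$ so that $(1-\eta)^{k-1}k>\beta$. By Theorems 3.1 and 3.2, the approximation algorithm returns a solution of cost at most $\beta$ exactly when $\varphi$ is satisfiable. Hence $\mathsf{P}=\mathsf{NP}$.

Suppose that $\beta\ge k$ and $\rho>\beta-k+1$. Choose $\rho'$ strictly between $\beta-k+1$ and $\rho$, and choose $\eta$ so that $(1-\eta)^{k-1}(\rho'+k-1)\ge\beta$. Theorem 3.1 gives condition (a) of Lemma 3.1. By Theorem 3.2, if $\varphi$ is unsatisfiable and $c(F)\le\beta B$, then $m\le\rho'B$. This is condition (b) for $\rho'$, and the lemma gives a $\rho$-approximation. $\square$

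## 4 The Matching Algorithm

We use the primal-dual algorithm for Steiner forest [1, 14]. It runs in polynomial time and returns a solution of cost at most $2\sum_ec_ex_e$, for every $x\ge0$ that satisfies $x(\delta(S))\ge1$ for all vertex sets $S$ separating a pair. Here $\delta(S)$ is the set of edges with exactly one end in $S$.

The algorithm is as follows.

1. Connect the pairs of level 1 within $E_{\le1}$, using the given $\rho$-approximation.
2. For $j=2,\dots,k$, take the graph with edge set $E_{\le j}$ and identify the two vertices of every pair of level less than $j$. Run the primal-dual algorithm on this graph for the pairs of level $j$.
3. Output the union of the edge sets found.

The output is feasible by induction on $j$, because vertices identified in round $j$ are already connected by purchased edges of level less than $j$. Let $F$ be an optimal solution that is a forest, with $F_j$ and $c_j$ as before.

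**Lemma 4.1** *For $j\ge2$, round $j$ costs at most $2c_j-c_{j-1}$.*

*Proof.* Set $x_e=1/2$ on $F_{j-1}$, set $x_e=1$ on $F_j\setminus F_{j-1}$, and set $x_e=0$ elsewhere. A cut of the contracted graph corresponds to a vertex set $S$ that separates no pair of level less than $j$.

Suppose that $S$ separates a pair of level $j$. Then some edge $e\in F_j$ lies in $\delta(S)$. If $e\notin F_{j-1}$, then $x(\delta(S))\ge1$. Otherwise $e$ lies on the path in $F_{j-1}$ of a pair that $S$ does not separate. This path has an even number of edges in $\delta(S)$, and hence at least two. Again $x(\delta(S))\ge1$.

So round $j$ costs at most $2\sum_ec_ex_e=2c_j-c_{j-1}$. $\square$

*Proof of Theorem 1.2.* The case $k=1$ is trivial. For $k\ge2$, the first round costs at most $\rho c_1$. The total cost is therefore at most
$$\rho c_1+\sum_{j=2}^k(2c_j-c_{j-1})=(\rho-1)c_1+\sum_{j=2}^{k-1}c_j+2c_k\le(k-1+\rho)\,c(F).\qquad\square$$

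*Proof of Corollary 1.1.* The upper bounds follow from the algorithm above. When level 1 has a single terminal, its first round is a shortest path computation, so $\rho=1$.

For the lower bounds, declare each non-root, non-terminal vertex of $I$ a terminal of level $k$. Theorem 3.1 still holds, since its solution connects every vertex to $r$. Theorem 3.2 still holds, since we have only added requirements. The case $\beta<k$ of Theorem 1.3 used only one terminal of level 1, which gives part 2. If every edge is required to have a finite primary price, give the free edges a primary price larger than $\beta B$.

For unit costs, return to the original instance $I$, and let $p$ be its number of free edges. Replace each paid edge by a path of $J=\lceil p/\epsilon\rceil$ edges of level 1, and give every edge the same cost $w_k/J$. The formerly free edges now cost at most $\epsilon w_k\le\epsilon\cdot\mathrm{opt}(I)$ in total. So a $\beta$-approximation for unit costs gives a $(1+\epsilon)\beta$-approximation on $I$, for any fixed $\epsilon>0$. $\square$

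## 5 Other Network Design Problems and Relaxations

### 5.1 Unrelated service classes

Solving each class separately shows that the threshold is at most $k\alpha_1$. For the lower bound we need $k$ graphs on a common edge set, whose crossings can coincide in the yes-case and are nearly disjoint in the no-case. A gadget of this kind underlies the $k-\epsilon$ hardness of [18]. We derive one from Theorem 2.1 and insert it into a Steiner instance.

*Proof of Theorem 1.4.* Let $k\ge2$. Let $\Gamma$ be the track of Theorem 2.1, with $N$ colors and with $\gamma<1/k$. For $i\in[k]$, write $\Gamma^{k-1}=\Gamma^{i-1}\circ\Gamma^{k-i}$, so that each edge of $\Gamma^{i-1}$ has a block that is a copy of $\Gamma^{k-i}$.

Define a graph $H_i$ by rearranging these blocks. For each color of $\Gamma^{i-1}$, place the blocks of all edges of that color in parallel. Then join the resulting bundles in series. Every $H_i$ has the edge set $E(\Gamma^{k-1})$, and each of its crossings has $N^{k-1}$ edges.

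If $\varphi$ is satisfiable, the product of rainbow crossings of $\Gamma$ is the edge set of a crossing of every $H_i$.

Suppose that $\varphi$ is unsatisfiable. Let $i<j$, and let $P_i$ and $P_j$ be crossings of $H_i$ and $H_j$. The edges of $\Gamma^{j-1}$ whose blocks meet $P_i$ form $N^{j-2}$ crossings of copies of $\Gamma$. So they carry at most $\gamma N^{j-1}$ colors. The path $P_j$ uses one such block for each color, and it has $N^{k-j}$ edges in that block. Hence
$$|P_i\cap P_j|\le\gamma N^{k-1}. \tag{3}$$

Given a unit-cost Steiner instance $G$, let $G^i$ be a copy of $G$ with each edge replaced by $H_i$. The graphs $G^1,\dots,G^k$ have disjoint vertex sets, and the edges of each are indexed by $E(G)\times E(\Gamma^{k-1})$.

The new instance contains the vertices of all the $G^i$. For each index, create one edge on two new vertices, with cost $N^{-(k-1)}$, that serves all classes. For each $i$, join its two ends to the respective ends of the corresponding edge of $G^i$, by zero-cost edges that serve only class $i$. The pairs of class $i$ are the pairs of $G$, placed in $G^i$. In the tree case, identify the $k$ roots. The edges that serve class $i$ form a subdivision of $G^i$.

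If $\varphi$ is satisfiable, the optimum is at most $\mathrm{opt}(G)$, since all classes can use the same paid edges.

If $\varphi$ is unsatisfiable, consider any solution. Let $R_i$ be the set of edges of $G$ whose copy of $H_i$ it crosses. Each $R_i$ is a solution of $G$. If an edge of $G$ lies in $h$ of the sets $R_i$, then by (3) the solution spends at least $h-\gamma\binom h2\ge(1-k\gamma)h$ on the paid edges indexed by it. So the total cost is at least $(1-k\gamma)\,k\min_i|R_i|$.

Now suppose that there is a polynomial-time $\beta$-approximation. If $\beta<k$, taking $G$ to be a single edge and $\gamma$ small decides 3SAT. Otherwise Lemma 3.1 applies with $\rho=\beta/(k(1-k\gamma))$. Letting $\gamma$ tend to $0$ gives $\alpha_1\le\beta/k$. $\square$

### 5.2 The natural relaxation

The natural relaxation of the priority problem minimizes $\sum_ec_ex_e$ over $x\ge0$, subject to $x(\delta(S)\cap E_{\le j})\ge1$ whenever $S$ separates a pair of level $j$. Its gap is known to be unbounded [15], and is logarithmic in the number of pairs [13]. For fixed $k$, the construction of Section 3 gives its exact value.

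**Theorem 5.1** *For every $k\ge1$, the supremum of the integrality gap over instances with $k$ levels is $2k$, both for trees and for forests.*

*Proof.* Running the primal-dual algorithm on each level separately gives the upper bound.

For the lower bound, let $G$ be a cycle with $B\ge3$ edges in which all vertices must be connected to $r$. Let $\Gamma$ consist of $d\ge2$ parallel paths of $d$ edges each, where all edges of the $i$th path have color $i$. This is a track with coverage $1/d$. Take $L=d$. By Theorem 3.2, every solution of $I$ costs at least $(1-1/d)^{k-1}(kB-1)$.

Put $y_j=1/(2Bd^{j-1})$. Set $x_e=y_k$ on the paid edges and $x_e=1$ on the free edges. Since $y_{j-1}=dy_j$, downward induction on $j$ shows that the block of an edge of $X_j$ can carry a flow of value $y_j$ between its poles.

Each edge of the cycle therefore has capacity $By_1=1/2$, which suffices for level 1. For $j\ge2$, each color $a$ of $Y_j$ has $Bd^{j-1}$ lanes. The terminal $t(a,i)$ sends $y_j$ units to both ends of each of these lanes, and from there to $r$. This is one unit in total, so $x$ is feasible.

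Each color of $X_k$ occurs on $Bd^{k-1}$ edges. By (1), the cost of $x$ is $|C_k|\,Bd^{k-1}y_kw_k=B/2$. Letting $B$ and $d$ grow proves the theorem. $\square$

Lemma 4.1 shows how to strengthen the relaxation. Use vectors $0=x^0\le x^1\le\dots\le x^k$, with $x^j$ supported on $E_{\le j}$, and minimize the cost of $x^k$. Require $(x^j-\frac12x^{j-1})(\delta(S))\ge1$ whenever $S$ separates a pair of level $j$ and no pair of level less than $j$. The proof of Lemma 4.1 shows that the indicator vectors of $F_1,\dots,F_k$ satisfy these constraints. The computation in Section 4, with the primal-dual algorithm used in the first round as well, bounds the gap of this relaxation by $k+1$.

## 6 Conclusions

Unless $\mathsf{P}=\mathsf{NP}$, the approximability of Priority Steiner Tree and Forest with a fixed number of levels is determined by that of the ordinary problems. An extra nested level adds $1$ to the threshold, while an extra unrelated class adds $\alpha_1$. Our lower bounds are for fixed $k$, and we make no claim about the best ratio as a function of the size of the graph.

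Two questions remain. Chains and antichains are the extreme ways of ordering service classes, and it is open whether the threshold for a general partial order is also determined by $\alpha_1$. In addition, the parity argument of Lemma 4.1 fails when pairs require several disjoint paths, and we do not know the price of a level in survivable network design.
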